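\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\B}{\mathcal B}
\newcommand{\Lem}{\mathcal L}
\newcommand{\Word}{\mathit{Word}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cyc}[1]{\langle #1\rangle}

\begin{document}

\title{Finitely Many Lemmas Suffice:\\ Order-Sorted Circular Induction for\\ Structural Recursion into Free Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
A proof by circular induction needs a finite set of equations that proves its own derivatives. We show that such a set always exists for functions that are defined by mutual structural recursion on one tree argument and take values in a free group. For each such specification there are a partition of the trees into finitely many regular subsorts and one finite set of lemmas, each with at most two variables, with two properties. The lemmas are proved by a single round of circular induction. Every valid unconditional equation between group-valued terms follows from them by a case split on subsorts and equational deduction. In particular, circular induction modulo the group axioms proves every equivalence of total deterministic top-down tree-to-string transducers. The finite basis theorem fails without subsorts, and it fails for free monoids. We also show that circular coinduction, run on top of these lemmas, is complete for a class of objects whose state consists of trees and words. The main technical result is a presentation of the coordinate group of any product of irreducible algebraic sets over a free group. A proof of any given valid goal can be found by search, but we give no algorithm for the full lemma set.
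\end{abstract}

\section{Introduction}
\label{sec:intro}

Circular induction was introduced by Lucanu, Ro\c{s}u, Goriac and Caltais~\cite{ci} as the dual of circular coinduction~\cite{cc}. It has two rules. \textsf{[Derive]} replaces a variable of a goal by each constructor. \textsf{[Reduce]} discharges a goal that follows from the specification and from frozen hypotheses. A proof is finished when the equations collected on the way prove their own derivatives.

For a small example, consider two functions that print one letter $a$ for each leaf of a binary tree:
\[
f(\mathit{leaf})=g(\mathit{leaf})=a,\qquad
f(\mathit{node}(x,y))=f(x)f(y),\qquad
g(\mathit{node}(x,y))=g(y)g(x).
\]
Deriving the goal $f(x)=g(x)$ leads to a new goal $f(x)f(y)=f(y)f(x)$. Deriving that one leads to $af(y)=f(y)a$ and to $f(x_1)f(x_2)f(y)=f(y)f(x_1)f(x_2)$. The last equation follows from the two-variable one, and the process stops with three lemmas.

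Two things could have gone wrong. The equations could have kept growing in length, and they could have kept acquiring variables. A second example shows that even the form of the right lemmas is not evident. The Fibonacci words are given by
\[
u(0)=a,\qquad v(0)=b,\qquad u(s(n))=u(n)v(n),\qquad v(s(n))=u(n).
\]
Their basic law says that the commutator $[u(n),v(n)]$ is $[a,b]$ for even $n$ and $[b,a]$ for odd $n$. It uses inverses and the subsorts of even and odd numbers. The program mentions neither.

We prove that inverses and subsorts are all that is missing. For every specification of this kind, with any amount of mutual recursion and copying, there is a finite set of lemmas that proves itself in one round. Each lemma has at most two variables. Moreover, the set does not depend on the goal: once it has been proved, no unconditional equation between words ever needs induction again (Theorem~\ref{thm:main}).

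The class contains the total deterministic top-down tree-to-string transducers, whose equivalence problem was open for more than thirty years until Seidl, Maneth and Kemper showed it decidable~\cite{smk}. Their method encodes words by numbers or matrices and uses polynomial ideals as invariants. Our result shows that the invariants can always be equations between the functions of the program itself, checked with the group axioms alone.

The proof follows the dictionary in Figure~\ref{fig:dict}. The length of the lemmas is controlled by the theorem of Kharlampovich and Myasnikov~\cite{km98} and Sela~\cite{sela} that limit groups are finitely presented. The number of variables is controlled by Theorem~\ref{thm:product}. It says that the only relations between the values of independent trees come from words that commute with the same constant.

\begin{figure}
\centering
\begin{tabular}{|l|l|}
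\hline
Circular induction & Algebraic geometry over a free group\\
\hline
tree & point, the vector of its function values\\
constructor & word map\\
subsort & irreducible component\\
inductive consequence & element of the radical of a product\\
equational deduction & normal closure\\
complete set of lemmas & presentation, uniform in the number of factors\\
\hline
\end{tabular}
\caption{The correspondence behind the proof}
\label{fig:dict}
\end{figure}

Section~\ref{sec:prelim} fixes the specifications and the calculus, and states the group theory we use. Section~\ref{sec:relations} constructs the subsorts, and Section~\ref{sec:product} proves the theorem on products. Section~\ref{sec:complete} proves completeness and shows that subsorts and inverses are both needed for a finite basis. Section~\ref{sec:coind} adds coinduction. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open problems.

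\section{Preliminaries}
\label{sec:prelim}

Throughout, $F$ is the free group on a finite alphabet $A$ with at least two letters, and $[g,h]=g^{-1}h^{-1}gh$. The sort $\Word$ has the letters as constants, together with product, inverse and $1$. The symbol $\vdash$ denotes equational deduction.

\subsection{Word Specifications}

\begin{definition}
A \textbf{word specification} $\B$ consists of the following.
\begin{enumerate}
\item Finitely many nonempty inductive sorts, with finitely many constructors. An argument of a constructor has an inductive sort or the sort $\Word$. In the latter case it is called a label.
\item For each inductive sort $s$, a finite set $Q_s$ of functions $q:s\to\Word$.
\item The group axioms and, for each constructor $c$ of sort $s$ and each $q\in Q_s$, one equation $q(c(x_1,\dots,x_r))=w$. Here $w$ is a group term in the letters, the labels $x_i$, and calls $q'(x_i)$.
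\end{enumerate}
\end{definition}

In the intended model, $\Word$ is $F$ and each inductive sort consists of finite trees with labels in $F$. A \textbf{goal} is an unconditional equation between terms of sort $\Word$. It may have any number of variables of any sorts, and they may be repeated. A goal is \textbf{valid}, or an inductive consequence of $\B$, if it holds in the intended model.

\begin{example}
A total deterministic top-down tree-to-string transducer is a word specification without labels or inverses. Since $A^*$ embeds in $F$, the equivalence of two such transducers is the validity of a goal with one variable. HDT0L systems are the case where all constructors have arity at most one.
\end{example}

For a set $X$ of unknowns, let $F[X]$ be the free product of $F$ with the free group on $X$. Put $X_x=\{q(x)\mid q\in Q_s\}$ for a variable $x$ of inductive sort $s$, and $X_x=\{x\}$ for a variable of sort $\Word$. By rewriting with the definitions, a goal $e$ with variables $x_1,\dots,x_m$ is interderivable with an equation $w_e=1$, where
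\[
w_e\in F[X_{x_1}\cup\dots\cup X_{x_m}].
\]

\subsection{Circular Induction with Subsorts}

A \textbf{refinement} partitions each inductive sort into finitely many nonempty \textbf{subsorts}, in such a way that the subsort of $c(t_1,\dots,t_r)$ is determined by $c$ and the subsorts of its inductive arguments. Thus it is a deterministic bottom-up tree automaton. We record it by declarations $c:p_1\dots p_r\to p$, with $p_i=\Word$ at label positions.

A goal is \textbf{refined} if each of its inductive variables ranges over a subsort. The \textbf{cases} of a goal are the finitely many refined goals obtained by assigning subsorts to its inductive variables. To \textbf{freeze} a variable is to regard it as a fresh constant.

\begin{definition}
\label{def:circular}
A \textbf{lemma} is a refined goal all of whose variables are inductive, one of them being designated. Let $x$, of subsort $p$, be the designated variable of a lemma $e$. The \textbf{derivatives} of $e$ are the goals $e[c(x_1,\dots,x_r)/x]$, one for each declaration $c:p_1\dots p_r\to p$, with fresh variables $x_i$ of sort $p_i$.

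A finite set $\Lem$ of lemmas is \textbf{circular} if $\B\cup\mathcal H\vdash e'$ for every derivative $e'$ of a member of $\Lem$. Here all variables of $e'$ are frozen, and $\mathcal H$ consists of the instances of members of $\Lem$ in which distinct variables are replaced by distinct frozen variables of $e'$ of the same subsorts.
\end{definition}

This is the premise of the circular induction principle of~\cite{ci}, with the hypotheses made local to each derivative. The soundness argument there assumes that frozen hypotheses have no new consequences that are free of frozen variables. This fails for groups, since a frozen $f(x)a=f(x)$ yields $a=1$. We therefore prove soundness directly.

\begin{proposition}\textbf{(soundness)}
\label{prop:sound}
Every member of a circular set is valid.
\end{proposition}

\begin{proof}
Choose a member and a falsifying assignment for which the total number of constructors in the assigned trees is least. Removing the root of the tree assigned to the designated variable gives a falsifying assignment for a derivative $e'$, with a total smaller by one. Each hypothesis uses each variable of $e'$ for at most one of its own variables, so it is true under this assignment by minimality. Hence $e'$ is true under it, a contradiction.
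\qed
\end{proof}

\subsection{Equations over Free Groups}

A subset of $F^X$, with $X$ finite, is \textbf{algebraic} if it is the solution set of a system of equations $w=1$ with $w\in F[X]$. The \textbf{radical} $\Rad(V)$ is the normal subgroup of all $w\in F[X]$ that equal $1$ on $V$. The \textbf{coordinate group} is $\Gamma(V)=F[X]/\Rad(V)$. The points of a nonempty algebraic set $V$ correspond to the retractions $\Gamma(V)\to F$.

A group $G\supseteq F$ is \textbf{discriminated} if for every finite subset of $G\setminus\{1\}$ some retraction $G\to F$ kills none of its elements. Roots are unique in such a group, because they are unique in $F$.

A \textbf{tower} is a group obtained from $F$ by finitely many \textbf{steps}
\[
G\ \longmapsto\ G*_{\cyc u}(\cyc u\times E),
\]
where $E$ is free abelian of finite rank and $u\neq1$ generates its own centralizer in $G$. We call $u$ the \textbf{peg} of the step. We use the following published results.

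\begin{description}
\item[(G1)] The algebraic sets are the closed sets of a Noetherian topology on $F^X$, so each is a finite union of irreducible components. A nonempty algebraic set is irreducible iff its coordinate group is discriminated. The whole space $F^X$ is irreducible and has trivial radical~\cite{guba,bmr99}.
\item[(G2)] Let $G'$ be obtained from a tower $G$ by one step. For every finite subset of $G'\setminus\{1\}$, some retraction $G'\to G$ kills none of its elements. Hence towers are discriminated~\cite{bmr02}.
\item[(G3)] A finitely generated discriminated group is finitely presented, and it embeds in a tower by a map that is the identity on $F$~\cite{km98,km12}. For finite presentability see also~\cite{sela}.
\item[(G4)] In an amalgam $G*_U G'$, an element of $G$ that is not conjugate in $G$ into $U$ has its centralizer inside $G$. Indeed, it fixes exactly one vertex of the Bass--Serre tree~\cite{serre}.
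\end{description}

The embedding in (G3) is often stated with steps that add one generator to an arbitrary centralizer. A noncyclic centralizer is then conjugate to one that was extended earlier, and merging such steps gives the form above.

We also need two elementary facts. Maps whose coordinates are given by group words, called word maps, are continuous. In particular this holds for the maps that fix all factors of a product but one, and so
\begin{equation}
\label{eq:closure}
\overline{Y_1\times\dots\times Y_m}=\overline{Y_1}\times\dots\times\overline{Y_m}.
\end{equation}
Moreover, a product of irreducible sets is irreducible. Indeed, if closed sets $Z_1,Z_2$ cover $V\times W$, then each slice $\{v\}\times W$ lies in one of them. So the two closed sets $\{v\mid\{v\}\times W\subseteq Z_k\}$ cover $V$, and one of them contains $V$.

\section{Inductive Consequences are Group Relations}
\label{sec:relations}

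Fix a word specification. For a tree $t$ of sort $s$, let $\val(t)=(q(t))_{q\in Q_s}\in F^{Q_s}$. We treat $\Word$ as its own only subsort, with $\val(g)=g$ and $V_{\Word}=F$.

\begin{proposition}
\label{prop:subsorts}
There are a refinement and an irreducible algebraic set $V_p$ for each subsort $p$ such that the following holds. A refined goal $e$ with variables of sorts $p_1,\dots,p_m$ is valid iff $w_e\in\Rad(V_{p_1}\times\dots\times V_{p_m})$.
\end{proposition}

\begin{proof}
Let $Z_s$ be the closure of the set of all $\val(t)$ with $t$ of sort $s$. Let $V_p$, for $p\in P_s$, be its irreducible components. The defining equations for a constructor $c:s_1\dots s_r\to s$ give a word map $\varphi_c$ with
\[
\val(c(t_1,\dots,t_r))=\varphi_c(\val(t_1),\dots,\val(t_r)).
\]
By continuity and \eqref{eq:closure}, it maps $Z_{s_1}\times\dots\times Z_{s_r}$ into $Z_s$. Each product $V_{p_1}\times\dots\times V_{p_r}$ is irreducible, so its image lies in a single component $V_p$. Choose one and declare $c:p_1\dots p_r\to p$.

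These declarations give every tree a unique subsort. Let $Y_p$ be the set of values of the trees of subsort $p$. Induction on trees shows $Y_p\subseteq V_p$. The sets $\overline{Y_{p'}}$, $p'\in P_s$, cover $Z_s$, so $V_p\subseteq\overline{Y_{p'}}\subseteq V_{p'}$ for some $p'$. Components are maximal, so $p'=p$ and $\overline{Y_p}=V_p$. In particular no subsort is empty.

Finally, $e$ is valid iff $w_e$ equals $1$ on $Y_{p_1}\times\dots\times Y_{p_m}$. By \eqref{eq:closure} this is the stated condition.
\qed
\end{proof}

For each fixed $m$, (G1) and (G3) show that this radical is the normal closure of a finite set. This is not enough for a circular proof. Deriving a lemma with a binary constructor increases the number of variables, so the lemmas for $m$ variables may call for those for $m+1$. We need generators that work for all $m$ at once.

\section{Two Variables Suffice}
\label{sec:product}

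In a product of algebraic sets the factors have disjoint copies of their unknowns. We write $w^{(i)}$ for the copy of a word $w$ in the unknowns of the $i$-th factor.

\begin{theorem}\textbf{(relations of a product)}
\label{thm:product}
Let $V_p\subseteq F^{X_p}$, $p\in P$, be finitely many irreducible algebraic sets. There are a finite set $C\subseteq F\setminus\{1\}$ and finite sets $R_p,D_{p,c}\subseteq F[X_p]$, for $p\in P$ and $c\in C$, with the following property. For every $m$ and all $p_1,\dots,p_m\in P$, not necessarily distinct, $\Rad(V_{p_1}\times\dots\times V_{p_m})$ is the normal closure of the words
\[
r^{(i)}\quad(r\in R_{p_i})
\qquad\text{and}\qquad
[d^{(i)},d'^{(j)}]\quad(i\neq j,\ c\in C,\ d\in D_{p_i,c},\ d'\in D_{p_j,c}).
\]
If $V_p=F$, then $R_p$ and all $D_{p,c}$ can be taken empty.
\end{theorem}

We embed each coordinate group in a tower and merge these towers into one. In the kernel of a suitable retraction the question then becomes one about free products.

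Call a step \textbf{constant} if its peg is conjugate, in the group being extended, to an element of $F$. Fix a set $C_0$ that contains one generator of one subgroup from each conjugacy class of maximal cyclic subgroups of $F$. Every tower has a retraction $\rho$ onto $F$ that kills all the added groups $E$. Call the tower \textbf{prepared} if
\begin{enumerate}
\item[(i)] its constant steps come first and have distinct pegs in $C_0$, and
\item[(ii)] $\rho$ kills no peg.
\end{enumerate}

\begin{lemma}
\label{lem:prepare}
Every tower can be described as a prepared tower.
\end{lemma}

\begin{proof}
Omit the steps with $E=1$. In a constant step, conjugate $u$ and $E$, and invert $u$ if necessary, so that $u\in C_0$. This does not change the group. The constant pegs are then distinct, because a step makes the centralizer of its peg noncyclic.

Suppose that a nonconstant step on $G$ with peg $u$ is followed by a step with peg $c\in C_0$. Perform the step at $c$ first. By (G4), $u$ still generates its centralizer, and a retraction onto $G$ shows that $u$ is still not conjugate into $F$. The resulting group has the same presentation as before. Repeating this exchange gives (i).

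For (ii), go through the steps from last to first. By (G2), choose at each step a retraction that kills none of the current images of the later pegs. It maps $\cyc u\times E$ onto $\cyc u$, since $u$ generates its centralizer. Replace $E$ by the kernel of this restriction, which is another complement of $\cyc u$. The composite of the chosen retractions is the new $\rho$.
\qed
\end{proof}

\begin{lemma}
\label{lem:merge}
Let $T_1,\dots,T_m$ be prepared towers. Let $E_{i,c}$ be the group added in $T_i$ at the peg $c\in C_0$, or $1$ if there is no such step. Let $G$ be the amalgam of the $T_i$ over $F$, modulo the relations $[E_{i,c},E_{j,c}]=1$ for $i\neq j$. Then $G$ is a tower with the following steps: first one step at each constant peg $c$, adding $\prod_iE_{i,c}$, and then the nonconstant steps of $T_1,\dots,T_m$ in order.
\end{lemma}

\begin{proof}
These steps give the right presentation. We must check that each peg generates its centralizer when its turn comes. For $c\in C_0$, a retraction onto $F$ shows that $c$ is never conjugate into $\cyc{c'}$ for another $c'\in C_0$, so (G4) applies.

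Let $u$ be a nonconstant peg of $T_i$. Let $T$ be the stage of $T_i$ that is extended at $u$, and let $G'$ be the corresponding stage of $G$. From the presentations, $G'$ is obtained from $T$ by successive amalgams $N\mapsto N*_U(U\times E)$. In each of them, $U$ is either $\cyc c\times E_{i,c}$ or the cyclic group generated by a nonconstant peg $u'$ of another tower. By (G4), it suffices to show that $u$ is not conjugate into any such $U$.

Every retraction $T_j\to F$ maps $E_{j,c}$ into $\cyc c$. So any choice of such retractions, for $j\neq i$, induces a retraction $\pi:G'\to T$. Given $U$, we can arrange that the abelian group $\pi(U)$ contains an element $f\in F\setminus\{1\}$. In the first case take $f=c$. In the second case choose a retraction that does not kill $u'$.

Suppose that $u$ is conjugate into $U$. Applying $\pi$, some conjugate $v$ of $u$ in $T$ commutes with $f$. Since $v$ generates its centralizer in $T$, we have $f=v^n$ with $n\neq0$. Then $\rho(v)^n=f=v^n$, so $v=\rho(v)\in F$ by uniqueness of roots. This contradicts the assumption that the step at $u$ is not constant.
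\qed
\end{proof}

The same retractions show that each $T_i$ is a retract of $G$, hence a subgroup of it.

\begin{lemma}
\label{lem:kernel}
Suppose that the retraction $\rho$ of a tower kills no peg. Then $\ker\rho$ is the free product of the groups $fEf^{-1}$, where $(u,E)$ ranges over the steps and $f$ ranges over any left transversal of $\cyc{\rho(u)}$ in $F$.
\end{lemma}

\begin{proof}
We use induction on the number of steps. The group $K=\ker\rho$ acts on the Bass--Serre tree of the last step $G*_{\cyc u}(\cyc u\times E)$. Its edge stabilizers are trivial, since $\rho(u)$ has infinite order. We have $\rho(G)=F$ and $\rho(\cyc u\times E)=\cyc{\rho(u)}$. Hence the edges $f\cyc u$, for $f$ in the transversal, form a star that is a fundamental domain. The stabilizer of its centre is $K\cap G$, and those of its leaves are the groups $fEf^{-1}$. So $K$ is the free product of these stabilizers~\cite[\S I.4]{serre}.
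\qed
\end{proof}

\begin{lemma}
\label{lem:free}
Let $K$ be the free product, over $\lambda\in\Lambda$, of direct products $E_{\lambda,1}\times\dots\times E_{\lambda,m}$. Let $K_i$ be the subgroup generated by the $E_{\lambda,i}$, $\lambda\in\Lambda$, and let $H_i\leq K_i$ be arbitrary. Then the kernel of $H_1*\dots*H_m\to K$ is the normal closure $N$ of the commutators $[H_i\cap E_{\lambda,i},\,H_j\cap E_{\lambda,j}]$ with $\lambda\in\Lambda$ and $i\neq j$.
\end{lemma}

\begin{proof}
Clearly $N$ lies in the kernel. Suppose that $h_1\cdots h_n$ lies in the kernel but not in $N$, with each $h_k$ in some $H_i$ and with $n$ least. Call $i$ the index of $h_k$. The factors are nontrivial and neighbours have different indices.

Write each $h_k$ as a reduced word in the free product $K_i$, whose syllables lie in the groups $E_{\lambda,i}$. Concatenate these words and cut the result into maximal blocks of syllables with the same $\lambda$. The whole product is trivial in $K$, so some block has trivial product.

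Adjacent syllables of one $h_k$ have different $\lambda$. Hence this block takes exactly one syllable from each of some consecutive factors $h_k,\dots,h_l$. The inner factors $h_{k+1},\dots,h_{l-1}$ are single syllables, so each lies in some $H_i\cap E_{\lambda,i}$.

The block is trivial in a direct product, so every index that occurs in it occurs at least twice. Thus $l\geq k+2$, and the index of $h_{k+1}$ occurs again at some $h_j$ with $k+1<j\leq l$. Take the least such $j$. Modulo $N$, the factor $h_{k+1}$ commutes with $h_{k+2},\dots,h_{j-1}$, and can therefore be merged with $h_j$. This contradicts the minimality of $n$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:product}]
By (G1) and (G3), $\Rad(V_p)$ is the normal closure of a finite set $R_p$, and $\Gamma_p=\Gamma(V_p)$ is a subgroup of a tower $T_p$. By Lemma~\ref{lem:prepare} we may take $T_p$ prepared. Let $C$ be the set of constant pegs of these finitely many towers. The group $\Gamma_p\cap E_{p,c}$ is finitely generated, because $E_{p,c}$ is free abelian of finite rank. Let $D_{p,c}$ be a finite set of words that represent generators of it.

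If $V_p=F$, then $\Gamma_p=F*\mathbb Z$. The centralizer of $c$ in this group lies in $F$, which meets $E_{p,c}$ trivially. So all the sets can be taken empty.

The listed words lie in the radical. Indeed, at any point the values of $d^{(i)}$ and $d'^{(j)}$ both lie in the centralizer of $c$ in $F$, which is cyclic.

For the converse, write $\Gamma_i\leq T_i$ for the copies that belong to the $i$-th factor, and form the tower $G$ of Lemma~\ref{lem:merge}. Its retraction $\rho$ restricts to that of each $T_i$, so it kills no peg. Apply Lemma~\ref{lem:kernel} to $G$ and to each $T_i$, with the same transversals. This shows that $K=\ker\rho$ and $K_i=K\cap T_i$ have the form required in Lemma~\ref{lem:free}:
\begin{itemize}
\item a constant peg $c$ and a coset representative $f$ give an index $\lambda$ with $E_{\lambda,i}=fE_{i,c}f^{-1}$;
\item a nonconstant step of $T_j$ gives indices $\lambda$ with $E_{\lambda,i}=1$ for all $i\neq j$.
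\end{itemize}
Put $H_i=K_i\cap\Gamma_i$. Then $\Gamma_i=H_i\rtimes F$. The quotient of $F[X^{(1)}\cup\dots\cup X^{(m)}]$ by the words $r^{(i)}$ is the amalgam of the $\Gamma_i$ over $F$, which is
\[
M=(H_1*\dots*H_m)\rtimes F.
\]

Let $w$ lie in the radical of the product. A retraction $G\to F$ restricts to a retraction of each $\Gamma_i$, and so defines a point of the product. Hence it kills the image of $w$. Since $G$ is discriminated, $w$ is trivial in $G$.

The image of $w$ in $M$ therefore lies in the kernel of $H_1*\dots*H_m\to K$. By Lemma~\ref{lem:free}, this kernel is normally generated by commutators that come from constant pegs. Since $F\leq\Gamma_i$, we have $H_i\cap fE_{i,c}f^{-1}=f(\Gamma_i\cap E_{i,c})f^{-1}$. So those commutators lie in the normal closure in $M$ of the words $[d^{(i)},d'^{(j)}]$.
\qed
\end{proof}

\section{Completeness of Circular Induction}
\label{sec:complete}

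\begin{theorem}\textbf{(finite circular basis)}
\label{thm:main}
Every word specification $\B$ has a refinement and a finite set $\Lem$ of lemmas, each with at most two variables, such that:
\begin{enumerate}
\item[(a)] $\Lem$ is circular;
\item[(b)] a goal is valid iff $\B\cup\Lem\vdash e$ for each of its cases $e$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the refinement of Proposition~\ref{prop:subsorts} and apply Theorem~\ref{thm:product} to the sets $V_p$, including $V_\Word$. Let $\Lem$ consist of
\begin{align*}
&(\forall x{:}p)\ \ r(x)=1 &&\text{for } r\in R_p,\\
&(\forall x{:}p)(\forall y{:}p')\ \ [d(x),d'(y)]=1 &&\text{for } c\in C,\ d\in D_{p,c},\ d'\in D_{p',c}.
\end{align*}
Here $r(x)$ is obtained by putting $q(x)$ for each unknown $q$ of $r$, and $x$ is designated. The sort $\Word$ contributes no lemma. All these lemmas are valid, by Theorem~\ref{thm:product} and Proposition~\ref{prop:subsorts}.

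Let $e$ be any valid refined goal. By the same two results, $w_e$ is a product of conjugates of words $r(x_i)^{\pm1}$ and $[d(x_i),d'(x_j)]^{\pm1}$, where $x_i$ and $x_j$ are distinct variables of $e$. Hence $e$ follows from $\B$ and from instances of members of $\Lem$ at distinct variables of $e$. This deduction remains correct when those variables are frozen.

This proves the forward direction of (b). The converse holds because $\Lem$ is valid and the subsorts exhaust each sort. A derivative of a member of $\Lem$ is an instance of a valid goal, so it is itself a valid refined goal. The instances used in its deduction are among the hypotheses allowed by Definition~\ref{def:circular}. This proves (a).
\qed
\end{proof}

\begin{corollary}\textbf{(completeness)}
\label{cor:complete}
A goal over a word specification is valid iff, for some refinement, all its cases follow equationally from the specification and a circular set.
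\end{corollary}

Refinements, lemma sets and equational deductions can be enumerated, and an invalid goal has a ground counterexample. Searching for both in parallel therefore always ends with a circular proof or a refutation.

\begin{remark}
The corollary extends to nested calls. Add tree-valued functions defined by equations $g(c(x_1,\dots,x_r))=t$, where $t$ is a constructor term over the $x_i$ and calls $g'(x_i)$. Fix $\ell$. Rewriting from the inside out shows that the finitely many terms $q(g_1(\cdots g_k(x)))$ with $k\leq\ell$ satisfy derivable equations of the form required of a word specification. We may take them as the functions $Q_s$. Every equation of sort $\Word$ is covered by some $\ell$, although the lemma set then depends on $\ell$.
\end{remark}

\subsection{Two Failing Variants}

We first show that Theorem~\ref{thm:main}(b) is false for free monoids. Take two copies of the natural numbers, with constructors $0,s$ and $0',s'$, and define
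\begin{gather*}
l(0)=r(0)=b,\qquad l(s(x))=l(x)\,a,\qquad r(s(x))=a\,r(x),\\
k(0')=1,\qquad k(s'(y))=a\,k(y).
\end{gather*}
Thus $l(n)=ba^n$, $r(n)=a^nb$ and $k(n)=a^n$. The following goals are valid for all $m$:
\begin{equation}
\label{eq:family}
l(x)\,k(y_1)\cdots k(y_m)\,b\;=\;b\,k(y_1)\cdots k(y_m)\,r(x).
\end{equation}
With inverses they all follow from $l(x)b=br(x)$ and $[b^{-1}l(x),k(y)]=1$.

\begin{proposition}\textbf{(inverses are needed)}
Remove inverses from this specification and replace the group axioms by the monoid axioms. Then, for every refinement, no finite set of valid goals implies all cases of all the goals \eqref{eq:family}.
\end{proposition}

\begin{proof}
Suppose that such a set exists. Normalize terms to strings of letters, word variables and calls on variables. Take $m$ larger than the length of every side of every equation in the set. Give $x$ and the $y_i$ infinite subsorts, and consider a deduction of \eqref{eq:family}. After substituting ground terms, we may assume that it uses no other variables.

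By comparing lengths and the positions of $b$, every string in the deduction has the form $l(x)\,\kappa\,b$ or $b\,\kappa\,r(x)$, where $\kappa$ is a permutation of the $k(y_i)$. Some step leads from the first form to the second. It changes both ends, so it applies an instance of an equation $U=U'$ from the set to the whole string.

A call in $U$ yields at most one $k(y_i)$. Hence some $k(y_i)$ comes from a word variable $z$. This variable occurs once in $U$, and by comparing lengths once in $U'$. Instantiate all other variables as in the step and leave $z$ free. We get a valid equation $U_1zU_2=U_1'zU_2'$.

The values of $U_1$ and $U_1'$ must always agree, since otherwise a suitable letter for $z$ would falsify this equation. The prefix $U_1'$ ends before $k(y_i)$, so it does not depend on $x$. Hence $U_1$ does not contain $l(x)$, and is empty. Then $U_1'$ is empty too. So the string substituted for $z$ begins both with $l(x)$ and with $b$, which is impossible.
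\qed
\end{proof}

\begin{proposition}\textbf{(subsorts are needed)}
There is a word specification whose valid goals, without subsorts, do not all follow equationally from finitely many of them.
\end{proposition}

\begin{proof}
Let $G=\langle A\mid r_1,\dots,r_n\rangle$ be Stallings' finitely presented group, for which $H_3(G;\mathbb Z)$ is not finitely generated~\cite{stallings}. Let $J=(\partial r_i/\partial a)$ be its matrix of Fox derivatives over $\mathbb ZG$, and let $\Pi=\{\xi\in(\mathbb ZG)^n\mid\xi J=0\}$. This is the next kernel in the partial free resolution given by the presentation~\cite[\S II.5]{brown}, so it is not a finitely generated $\mathbb ZG$-module.

Take one inductive sort with two constants $c,c'$, and functions with $f_i(c)=r_i$ and $f_i(c')=1$. A goal with one inductive variable $x$ and word variables $\bar z$ is a word $w(\bar f,\bar z)$, where $f_i$ stands for $f_i(x)$. By (G1), it is valid iff $w(\bar r,\bar z)=w(\bar1,\bar z)=1$ in $F[\bar z]$.

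Let $S$ be the integral group ring of the free product of $G$ with the free group on $\bar z$. Let $\partial w\in S^n$ be the vector of the derivatives $\partial w/\partial f_i$, evaluated at $\bar f=\bar1$. If $w$ is valid, the chain rule gives $(\partial w)J=0$. Since $S$ is a free right $\mathbb ZG$-module, $\partial w$ is then an $S$-linear combination of finitely many elements of $\Pi$. Now substitute elements of $F[\bar f]$ for $\bar z$. The derivatives $\partial w/\partial z_j$ vanish at $\bar f=\bar1$, because $w(\bar1,\bar z)=1$. So, by the chain rule, $\partial$ of the instance lies in the $\mathbb ZG$-span of the same finitely many elements.

Suppose that a finite basis exists. Replace its inductive variables by $x$, $c$ or $c'$ in all ways. Every valid $w\in F[\bar f]$ is then a product of conjugates of instances of these finitely many goals and their inverses. On the normal closure of the $f_i$, the map $\partial$ is additive and turns conjugation into multiplication by elements of $G$. So all these $\partial w$ lie in one finitely generated submodule of $\Pi$.

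On the other hand, let $\xi\in\Pi$. Choose a product $w_0$ of conjugates of the $f_i^{\pm1}$ with $\partial w_0=\xi$. Let $N$ be the normal closure of the $r_i$ in $F$. Fox derivatives embed $N/[N,N]$ in $(\mathbb ZG)^A$, so $\xi J=0$ gives $w_0(\bar r)\in[N,N]$. Hence $w_0(\bar r)=w_1(\bar r)$ for some $w_1$ in the commutator subgroup of the normal closure of the $f_i$. Then $w_0w_1^{-1}$ is valid and $\partial(w_0w_1^{-1})=\xi$. So $\Pi$ is finitely generated, a contradiction.
\qed
\end{proof}

\section{Circular Coinduction on Top of Circular Induction}
\label{sec:coind}

The authors of~\cite{ci} propose to use inductive reasoning as the basic entailment of circular coinduction. For word specifications, Theorem~\ref{thm:main} turns that entailment into equational deduction from a finite set. We show that the combination is complete for the following objects.

\begin{definition}
An \textbf{object specification} extends a word specification by a hidden sort $H$ and finitely many of each of the following:
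\begin{itemize}
\item generators $h:s_1\dots s_k\to H$, where each $s_i$ is inductive or $\Word$;
\item observers $o:H\,\Word^l\to\Word$ and methods $\mu:H\,\Word^l\to H$, where $l\geq0$ may vary.
\end{itemize}
For each generator there is one equation $o(h(\bar x),\bar z)=t$ per observer and one equation $\mu(h(\bar x),\bar z)=h'(\bar t)$ per method. Here $t$ and $\bar t$ are terms of the word specification in the variables $\bar x,\bar z$.
\end{definition}

Streams of words, with observer $\mathit{hd}$ and method $\mathit{tl}$, are an example. So are total deterministic streaming string transducers with copying, which have one generator per control state and one method per input letter.

A \textbf{hidden goal} is an equation $h(\bar t)=h'(\bar t')$ whose arguments are terms of the word specification. It is valid if, in every ground instance, each sequence of methods followed by an observer gives the same word on both sides, for all values of the parameters.

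A \textbf{hidden lemma} has the form $h(\bar x)=h'(\bar x')\ \mathtt{if}\ R$, where the variables are distinct and $R$ is a finite set of equations of sort $\Word$ in them. A set $\mathcal C$ of hidden lemmas \textbf{covers} a hidden goal \textbf{under} $\mathcal F$ if the goal is an instance of a member whose instantiated condition follows from $\B\cup\mathcal F$. Thus hidden lemmas are used only at the top of a goal, as freezing requires in~\cite{cc}.

The set $\mathcal C$ is \textbf{circular} if each member satisfies the following, with its variables and fresh parameters $\bar z$ frozen. Applying an observer to both sides gives a consequence of $\B\cup R$. Applying a method to both sides and rewriting each side once gives a goal that $\mathcal C$ covers under $R$.

\begin{theorem}\textbf{(completeness of the combination)}
\label{thm:coind}
Let an object specification be given, and take the refinement and the set $\Lem$ constructed in Theorem~\ref{thm:main} for its word specification. A hidden goal is valid iff some finite circular set of hidden lemmas covers each of its cases under $\Lem$.
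\end{theorem}

\begin{proof}
Suppose that $\mathcal C$ is circular. Consider the ground instances of its members whose conditions are true. They form a set of pairs that is closed under the methods and on which all observers agree. Since $\Lem$ is valid, this set contains every ground instance of a goal covered under $\Lem$. So such a goal is valid.

Conversely, let the goal be valid. Consider all pairs $(h(\bar t),h'(\bar t'))$ reached from its ground instances by applying the same methods, with the same parameters, to both sides. For fixed $h,h'$, let $Y_{h,h'}$ be the set of the vectors $(\val(\bar t),\val(\bar t'))$ of these pairs. For each irreducible component $W$ of $\overline{Y_{h,h'}}$, apply Theorem~\ref{thm:product} to $W$ and $F$. This gives a finite set $R_W$ whose normal closure is $\Rad(W\times F^l)$, for every $l$. Let $\mathcal C$ consist of the lemmas $h(\bar x)=h'(\bar x')\ \mathtt{if}\ \{r=1\mid r\in R_W\}$.

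The equation produced by an observer holds on $Y_{h,h'}\times F^l$, hence on $W\times F^l$. So it follows from the condition. A method induces a word map from $Y_{h,h'}\times F^l$ into some $Y_{h_1,h_1'}$. This map sends the irreducible set $W\times F^l$ into a single component $W_1$. The instantiated words of $R_{W_1}$ therefore lie in $\Rad(W\times F^l)$, and the corresponding equations follow from the condition. Thus $\mathcal C$ is circular.

Finally, consider a case of the goal with variables of sorts $p_1,\dots,p_m$. Its arguments define a word map on $V_{p_1}\times\dots\times V_{p_m}$. The values of ground instances are dense in this irreducible set, so the image lies in one component $W$. The instantiated condition for $W$ thus consists of valid refined goals. They follow from $\B\cup\Lem$ by Theorem~\ref{thm:main}.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Lemmas in Inductive Theorem Proving}

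The paper~\cite{ci} gives the calculus, examples of lemma discovery, and an order-sorted implementation. It states no completeness result. Giesl and Kapur~\cite{gk} and Falke and Kapur~\cite{fk} give syntactic conditions on definitions and conjectures under which induction reduces validity to a decidable theory. Their methods construct the proof directly. Theorem~\ref{thm:main} puts no syntactic condition on a goal over a word specification, but leaves the lemmas to search.

Hetzl and Wong~\cite{hw} analyse why induction needs formulas other than the goal. Theory exploration systems such as HipSpec~\cite{hipspec} generate and prove equations in advance, in the hope that they suffice for later goals. For word specifications, Theorem~\ref{thm:main} shows that a finite sufficient collection exists. In the language of algebraic specification, part~(b) provides a finite specification that is $\omega$-complete for refined goals. General results of this kind~\cite{bh} add hidden sorts and functions. We add only regular subsorts.

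\subsection{Transducers and Free Groups}

\paragraph{Equivalence problems.}
We do not claim the decidability of transducer equivalence as new. Culik and Karhum\"aki~\cite{ck} decide HDT0L equivalence by combining Ehrenfeucht's compactness property~\cite{al,guba} with Makanin's algorithm. Honkala~\cite{honkala} uses Hilbert's basis theorem, and Filiot and Reynier~\cite{fr} transfer decidability to streaming transducers with copying. The closest work is that of Seidl, Maneth and Kemper~\cite{smk}, who treat trees and also outputs in free groups. We take from this line of work the idea of using the closure of the reachable values as an invariant.

Compactness yields finitely many equations that imply all others \emph{in $F$}. Such an implication need not follow from the group axioms. For example, $[x,a]=[y,a]=1$ implies $[x,y]=1$ in $F$ but not in all groups. This is the gap that (G3) and Theorem~\ref{thm:product} close. Table~\ref{tab:compare} compares the resulting certificates. In a different setting, Boja\'nczyk, Lewandowski and Michno~\cite{blm} axiomatize equality of rational string functions, which have linear growth.

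\begin{table}
\centering
\caption{Certificates for the equivalence of recursively defined words}
\label{tab:compare}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llll}
\toprule
Work & Inputs & Invariant & Checked by\\
\midrule
Culik, Karhum\"aki~\cite{ck} & words & word equations & Makanin's algorithm\\
Seidl, Maneth, Kemper~\cite{smk} & trees & polynomial ideals & ideal membership\\
Theorem~\ref{thm:main} & trees & group equations on subsorts & equational deduction\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Group theory.}
The deep input is (G3). Merging towers, with commutation relations between abelian parts attached to the same constant, appears in Sela's work and in the twin towers of Byron and Sklinos~\cite{bs}. Lemma~\ref{lem:merge} is a version of that construction. We know of no earlier statement of Theorem~\ref{thm:product} for arbitrary irreducible sets, whose coordinate groups are only subgroups of towers. The example that needs subsorts uses the known link between fibre products and identities among relations~\cite{bbms}.

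\section{Conclusion}
\label{sec:concl}

For structural recursion on one argument into a free group, circular induction with subsorts is complete for unconditional goals. A single finite set of lemmas with at most two variables serves for all of them, and also supplies all the inductive reasoning needed for the coinductive goals of Section~\ref{sec:coind}.

The restriction to unconditional goals cannot be lifted. If $f$ and $g$ are the two morphisms of an instance of Post's correspondence problem, defined on nonempty index sequences, then the goal $a=1\ \mathtt{if}\ f(x)=g(x)$ says that the instance has no solution. So no sound and effective calculus proves all valid conditional goals.

Three questions are left open. Our construction of $\Lem$ is not effective, and we do not know whether a set with property~(b) can be computed from the specification. We do not know whether auxiliary list-valued recursive functions can take the place of inverses. Finally, an analogue of Corollary~\ref{cor:complete} for unrestricted accumulating parameters would decide the equivalence of total deterministic macro tree transducers.

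\end{document}
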